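\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ut}{\mathscr U}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Information Revelation Through Signalling Over Long Blocks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the Stackelberg signalling game of Deori and Kulkarni, played in deterministic strategies on blocks of $n$ symbols, with an alphabet of size $q$ and an additive utility. For $n=1$ they identified the \emph{informativeness} of the sender with a vertex clique cover number, and they left long blocks as a problem. We show that the informativeness equals one, grows polynomially, or grows exponentially, and that the negative entries and negative cycles of the utility decide which case occurs. In the last case the growth rate is at least $q/(q-1)$, and this is sharp. We bound the rate from above by a linear program. The bound is exact for every utility when $q\le3$, and for almost every skew-symmetric utility on any alphabet, where it equals $q/2$. It can be strict when $q=4$. Our main result is that no computable formula covers all utilities. There is an absolute constant $c>0$ such that no algorithm approximates the rate within a factor $q^c$, even for skew-symmetric utilities with integer entries.
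\end{abstract}

\section{Introduction}

A sender who knows more than a receiver, and who wants to steer the receiver's conclusions, must decide which of its types to pool under one signal. Whatever it cannot afford to pool is revealed. Deori and Kulkarni~\cite{DK} measured this disclosure by the \emph{informativeness} of the sender, the least number of source symbols that the receiver recovers in an equilibrium when the sender commits first. Their main theorem equates it with the vertex clique cover number of a graph that can be read off the utility function.

When the sender observes a long block, a loss in one position can be offset by a gain in another, and new pools become affordable. The theorem of~\cite{DK} applies at each blocklength, but to a graph of exponential size, and it does not determine how the informativeness grows. The conclusion of~\cite{DK} asks for a version for long blocks. We give one that holds for all senders at the level of the order of growth, and for two classes of senders at the level of the exact rate. We then prove that the rate of a general sender cannot be computed.

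\subsection{Main findings}

Let $\ut$ be a utility on $q\ge2$ symbols, normalized so that correct recovery is worth zero, and let utilities add over positions. Write $\I_n(\ut)$ for the informativeness at blocklength $n$, in deterministic strategies, and $\I_\infty(\ut)=\lim_n\I_n(\ut)^{1/n}$ for its rate.

Our first finding is that over long blocks the role of cliques passes to sets of symbols that contain no cycle of negative total utility. If $\ut$ has no negative cycle, then $\I_n(\ut)$ is at most polynomial in $n$. If it has one, then $\I_\infty(\ut)\ge q/(q-1)$, and this bound is attained for each $q$ (Theorem~\ref{thm:regimes}).

Our second finding is a formula. The rate is at most the fractional number $\theta_c(\ut)$ of such sets needed to cover the alphabet. Equality holds whenever $q\le3$. It also holds for every skew-symmetric utility whose entries above the diagonal are linearly independent over $\mathbb Q$. These senders reveal all $q$ symbols in the one-shot game, but their rate is exactly $q/2$ (Theorem~\ref{thm:exact}). Equality can fail on four symbols.

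Our main result explains why the formula cannot be repaired. For an absolute constant $c>0$, no algorithm approximates $\I_\infty(\ut)$ within a factor $q^c$ for all integer skew-symmetric utilities (Theorem~\ref{thm:main}). Since $1\le\I_\infty(\ut)\le q$, this is optimal up to the value of $c$. For the same senders the game led by the receiver is trivial, so the difficulty comes from the order of commitment.

\subsection{Related work}

The closest work is~\cite{DK}. Its authors treat randomized strategies in~\cite{DK3}, and they return to the deterministic game in~\cite{DK2}. As we recall it, the latter paper considers blocks and bounds the rate by graph parameters. We did not have access to its text, and we claim no novelty for the block model or the definition of the rate. Vora and Kulkarni~\cite{VK,VK2} study blocks with the receiver as the leader. Sums of the utility along cycles occur in their bounds.

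Simonyi and T\'oth~\cite{ST} study the Dilworth rate of a digraph, an unweighted relative of our rate. They bound it by the fractional dichromatic number and show that a directed $k$-cycle has rate $k/(k-1)$, using bounds on Sperner capacity~\cite{CFGLS,Alon}. Propositions~\ref{prop:upper} and~\ref{prop:cycle} adapt these ideas to utilities. Our use of potentials is standard in the theory of cyclical monotonicity~\cite{Rochet}.

The main result starts from the strengthening of $\mathrm{MIP}^*=\mathrm{RE}$~\cite{JNVWY} by Bowen, Chapman and Vidick~\cite{BCV}, which has also been applied to quantum capacity~\cite{QC}. Reductions to constraints of bounded size are known~\cite{Dong,CM}. We need one that preserves small integer bases, so we give a proof, using the long code~\cite{BGS} and Kalai's analysis of the not-all-equal test~\cite{Kalai}. Encoding strategies by orthogonal subspaces on a graph follows the theory of projective packings~\cite{MRV}. The new step is to force such subspaces out of the pools of a single integer utility.

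Section~\ref{sec:model} sets up the game and states the results that we cite. Section~\ref{sec:eq} constructs equilibria and limits the size of their pools. Section~\ref{sec:info} derives the growth regimes and the exact rates. Section~\ref{sec:hard} proves the main result, and Section~\ref{sec:end} concludes.

\section{Problem formulation and background}\label{sec:model}

\subsection{Problem formulation}

Let $\X$ have $q\ge2$ symbols. The sender obtains $\ut(a,b)\in\R$ when the symbol $b$ is recovered as $a$. For words $\hat x,x\in\X^n$ put
\[
\ut_n(\hat x,x)=\sum_{i=1}^n\ut(\hat x_i,x_i).
\]
The sender commits to a map $s:\X^n\to\X^n$. A best response of the receiver is a map $g:\X^n\to\X^n$ that maximizes the number of words with $g(s(x))=x$. The strategy $s$ is a \emph{Stackelberg equilibrium strategy} if, for every $x$, it maximizes the minimum of $\ut_n(g(s(x)),x)$ over the best responses $g$.

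Subtracting $\ut(b,b)$ from $\ut(a,b)$ does not change the equilibria. We therefore assume throughout that $\ut(b,b)=0$. We call $\ut$ \emph{skew-symmetric} if $\ut(a,b)=-\ut(b,a)$ for all $a,b$.

\begin{definition}[Block informativeness]
$\I_n(\ut)$ is the minimum, over equilibrium strategies of the sender, of the number of words that a best response recovers correctly.
\end{definition}

\subsection{Prior results on the signalling game}

In the \emph{strong sender graph} $G_F^n$, distinct words $x,y$ are adjacent if $\ut_n(x,y)\ge0$ and $\ut_n(y,x)\ge0$. Let $\theta_v$ denote the least number of cliques that cover the vertices of a graph. On the alphabet $\X^n$, the main theorem of~\cite{DK} reads as follows.

\begin{theorem}[Deori and Kulkarni]\label{thm:DK}
A strategy $s$ is an equilibrium strategy if and only if each of its pre-image sets is a clique of $G_F^n$. Hence $\I_n(\ut)=\theta_v(G_F^n)$.
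\end{theorem}

A product of cliques is a clique, so $\I_n$ is submultiplicative in $n$. Thus the \emph{informativeness rate}
\[
\I_\infty(\ut)=\lim_{n\to\infty}\I_n(\ut)^{1/n}=\inf_n\I_n(\ut)^{1/n}
\]
exists. Restricting $\ut$ to a smaller alphabet cannot increase it. Regarding $\ut_d$ as a utility on the alphabet $\X^d$, we have $\I_\infty(\ut_d)=\I_\infty(\ut)^d$.

\subsection{Prior results on nonlocal games}

The next two theorems are used only in Section~\ref{sec:hard}. Let $\tau$ be the trace divided by the dimension. A \emph{POVM} is a finite family of positive semidefinite matrices with sum $I$. It is a \emph{PVM} if its members are orthogonal projections.

A \emph{nonlocal game} has finitely many questions $\alpha$, each with an answer set $\{\pm1\}^{\ell(\alpha)}$. It has a rational distribution $\mu$ on pairs $e=(\alpha,\alpha')$ of questions, and a set $\Gamma_e$ of accepted answer pairs for each $e$ in the support of $\mu$.

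\begin{theorem}[{Bowen, Chapman and Vidick~\cite[Theorems 1.1 and 2.31]{BCV}}]\label{thm:BCV}
There is an algorithm that maps each Turing machine $\M$ to a nonlocal game with the following properties.
\begin{enumerate}
\item If $\M$ halts, there are signed permutation matrices $O_{\alpha,i}$, $1\le i\le\ell(\alpha)$, of a common size, with $O_{\alpha,i}^2=I$. For each $e=(\alpha,\alpha')$ in the support of $\mu$, all the matrices of $\alpha$ and $\alpha'$ commute, and their joint eigenspace with eigenvalues $(a,b)$ is zero unless $(a,b)\in\Gamma_e$.
\item If $\M$ does not halt, then all PVMs $(P^\alpha_a)_a$ on a common space $\mathbb C^n$ satisfy
\[
\sum_{e=(\alpha,\alpha')}\mu(e)\sum_{(a,b)\in\Gamma_e}\tau(P^\alpha_aP^{\alpha'}_b)\le\tfrac12 .
\]
\end{enumerate}
\end{theorem}

The game in~\cite{BCV} is given by a sampler and a decision procedure, from which $\mu$ and the sets $\Gamma_e$ can be tabulated. We have omitted the further properties proved there.

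\begin{theorem}[de la Salle~\cite{dlS}]\label{thm:dlS}
If a POVM $(Q_a)$ on $\mathbb C^n$ satisfies $\sum_a\tau(Q_a^2)\ge1-\delta$, then some PVM $(P_a)$ on $\mathbb C^n$ satisfies $\sum_a\tau((P_a-Q_a)^2)\le9\delta$.
\end{theorem}

\section{Stackelberg equilibria of the block game}\label{sec:eq}

\subsection{Equilibria built from safe sets}

\begin{definition}[Negative cycles and safe sets]
A list $a_1,\dots,a_k$ of $k\ge2$ distinct symbols is a \emph{negative cycle} if $\sum_{i=1}^k\ut(a_i,a_{i+1})<0$, where $a_{k+1}=a_1$. A set $S\subseteq\X$ is \emph{safe} if it contains no negative cycle.
\end{definition}

A set $S$ is safe if and only if it has a \emph{potential}, that is, a function $\phi_S:S\to\R$ with
\begin{equation}\label{eq:pot}
\ut(a,b)\ge\phi_S(b)-\phi_S(a)\qquad(a,b\in S).
\end{equation}
Indeed, summing \eqref{eq:pot} around a cycle shows that the cycle is not negative. Conversely, if $S$ is safe, let $\phi_S(b)$ be the least total utility of a walk in $S$ that ends at $b$. This potential is rational when $\ut$ is.

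\begin{definition}[Safe cover number]
$\theta_c(\ut)$ is the minimum of $\sum_Sw_S$ over weights $w_S\ge0$ on the safe sets such that $\sum_{S\ni a}w_S\ge1$ for every $a\in\X$.
\end{definition}

Every clique of $G_F^1$ is safe, so $\theta_c(\ut)\le\I_1(\ut)$.

\begin{proposition}[Safe covers give equilibria]\label{prop:upper}
Every utility satisfies $\I_\infty(\ut)\le\theta_c(\ut)$.
\end{proposition}

\begin{proof}
Fix a potential for each safe set, and let $S_1,\dots,S_n$ be safe. By \eqref{eq:pot}, every level set of $x\mapsto\sum_i\phi_{S_i}(x_i)$ in $S_1\times\dots\times S_n$ is a clique. The value of this sum depends only on how often each pair $(S_i,x_i)$ occurs. So the product is a union of at most $(n+1)^{q2^q}$ cliques.

Take optimal weights and draw the $S_i$ independently with probabilities $w_S/\theta_c$. Each word lies in the resulting product with probability at least $\theta_c^{-n}$. By a union bound, $\lfloor n\theta_c^n\ln q\rfloor+1$ independent products cover $\X^n$ with positive probability. Now apply Theorem~\ref{thm:DK} and take $n$th roots.
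\end{proof}

\subsection{Limits on pooling}

\begin{proposition}[A negative cycle forces revelation]\label{prop:cycle}
If $\ut$ has a negative cycle of length $k$, then $\I_\infty(\ut)\ge k/(k-1)$.
\end{proposition}

\begin{proof}
Restrict $\ut$ to the cycle and label its symbols by $\Z_k$, so that $\sum_a\ut(a,a+1)<0$. Let $A$ be a clique whose words all have the same symbol counts.

Suppose that distinct $x,y\in A$ satisfy $y-x\in\{0,1\}^n$ in $\Z_k^n$. Let $m_a$ count the positions with $(x_i,y_i)=(a,a+1)$. Equality of the symbol counts gives $m_a=m_{a-1}$ for all $a$, and this common value is positive. Hence $\ut_n(x,y)<0$, a contradiction.

Let $T$ be the $k\times k$ matrix with $T(a,a)=1$, $T(a,a+1)=-1$ and all other entries zero. It has rank $k-1$. By the previous paragraph, the $A\times A$ submatrix of $T^{\otimes n}$ is the identity, so $|A|\le(k-1)^n$. An arbitrary clique therefore contains at most $(n+1)^k(k-1)^n$ of the $k^n$ words.
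\end{proof}

For skew-symmetric utilities we use a different tool. Write $[N]=\{0,\dots,N-1\}$. Some $r$ coordinates determine the points of an $r$-dimensional affine subspace. This gives the \emph{box bound}: such a subspace of $\R^n$, or of $\mathbb F_p^n$ with $p\ge N$, contains at most $N^r$ points of $[N]^n$.

Let $V$ be a finite totally ordered set. For $x,y\in(\Z^n)^V$ and $v<w$ define the bilinear form
\[
\omega_{vw}(x,y)=\ip{x_v}{y_w}-\ip{x_w}{y_v}.
\]

\begin{lemma}[Fibre decomposition]\label{lem:fibre}
Let $A\subseteq([N]^n)^V$ be nonempty. There are nonempty sets $B_v\subseteq[N]^n$, with difference sets $D_v=B_v-B_v$, such that:
\begin{enumerate}
\item $|A|\le\prod_v|B_v|$;
\item each element of $D_v$ is the component $\xi_v$ of some $\xi\in A-A$ whose components before $v$ vanish;
\item if $v<w$ and $\omega_{vw}$ vanishes on $A\times A$, then $D_v$ is orthogonal to $D_w$. The same implication holds modulo any prime.
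\end{enumerate}
\end{lemma}

\begin{proof}
Group the elements of $A$ by their components before $v$. Choose a group in which $x_v$ takes the most values, and let $B_v$ be the set of these values. Choosing the components of an element of $A$ in order proves part 1. Part 2 holds by construction.

For part 3, lift elements of $D_v$ and $D_w$ to $\xi,\eta\in A-A$ as in part 2. Since $\eta_v=0$, we have $\ip{\xi_v}{\eta_w}=\omega_{vw}(\xi,\eta)$. By bilinearity this is a signed sum of four values of $\omega_{vw}$ on $A\times A$.
\end{proof}

\section{Information revealed over long blocks}\label{sec:info}

\subsection{The order of growth}

\begin{theorem}[Three regimes]\label{thm:regimes}
Let $\ut$ be a utility on $q\ge2$ symbols.
\begin{enumerate}
\item If $\ut$ has no negative entry, then $\I_n(\ut)=1$ for all $n$.
\item If $\ut$ has a negative entry but no negative cycle, then $n+1\le\I_n(\ut)\le(n+1)^{q-1}$. If in addition $\ut$ is rational, then $\I_n(\ut)=\Theta(n)$.
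\item If $\ut$ has a negative cycle, then $\I_\infty(\ut)\ge q/(q-1)$. For each $q$, some utility attains this bound.
\end{enumerate}
\end{theorem}

\begin{proof}
In part 1 the graph $G_F^n$ is complete.

In part 2, let $\ut(a,b)<0$. The $n+1$ words $a^jb^{n-j}$ are pairwise nonadjacent, which gives the lower bound. The alphabet has a potential $\phi$, and the level sets of $\sum_i\phi(x_i)$ are cliques. The symbol counts determine this sum, so there are at most $(n+1)^{q-1}$ level sets. If $\phi$ is rational, there are $O(n)$.

The inequality in part 3 follows from Proposition~\ref{prop:cycle}. For equality take $\X=\Z_q$, put $\ut(a,a+1)=-1$, and let all other off-diagonal entries equal $q$. Every set of $q-1$ symbols is safe. Giving each of them weight $1/(q-1)$ shows that $\theta_c(\ut)\le q/(q-1)$.
\end{proof}

\subsection{Exact rates}

\begin{theorem}[The rate as a safe cover number]\label{thm:exact}
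The equality $\I_\infty(\ut)=\theta_c(\ut)$ holds in each of the following cases.
\begin{enumerate}
\item $q\le3$. The rate is then one of $1,\frac32,2,3$.
\item $\ut$ is skew-symmetric and its entries above the diagonal are linearly independent over $\mathbb Q$. The rate is then $q/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} If $\X$ is safe, both sides equal $1$. If no pair of symbols is safe, then $\ut_n(x,y)+\ut_n(y,x)<0$ for all distinct words. So $G_F^n$ has no edges, and both sides equal $q$.

In the remaining cases $q=3$. If some pairs are safe and some are not, then a safe pair and a singleton cover $\X$, while Proposition~\ref{prop:cycle} gives $\I_\infty\ge2$. If all pairs are safe but $\X$ is not, then weight $\frac12$ on each pair gives $\theta_c\le\frac32$, while Proposition~\ref{prop:cycle} gives $\I_\infty\ge\frac32$. Proposition~\ref{prop:upper} completes both cases.

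\emph{Part 2.} All pairs are safe, so $\theta_c\le q/2$. It remains to show that a clique $A$ of $G_F^n$ has at most $2^n$ words. Represent a word $x$ by the vectors $x_a\in\{0,1\}^n$, $a\in\X$, where $x_a$ marks the positions of the symbol $a$. For $x,y\in A$, skew-symmetry gives
\[
0=\ut_n(x,y)=\sum_{a<b}\ut(a,b)\,\omega_{ab}(x,y).
\]
The numbers $\omega_{ab}(x,y)$ are integers, so they all vanish. By Lemma~\ref{lem:fibre}, the real spans of the sets $D_a$ are pairwise orthogonal in $\R^n$. Their dimensions sum to at most $n$, and the box bound gives $|A|\le\prod_a|B_a|\le2^n$.
\end{proof}

The hypothesis of part 2 holds for Lebesgue almost every skew-symmetric utility. It excludes zero entries off the diagonal, so $G_F^1$ has no edges and $\I_1(\ut)=q$.

\begin{example}
Two of the senders considered in~\cite{DK} have the utilities
\[
\begin{pmatrix}0&1&-1\\1&0&1\\1&-1&0\end{pmatrix},
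\qquad
\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
\]
Their one-shot informativeness is $2$ and $3$, respectively. In both, every pair is safe and $0,2,1$ is a negative cycle. Both therefore have rate $3/2$. In particular, the full revelation found in~\cite{DK} for the second sender does not persist over long blocks.
\end{example}

\begin{example}
Part 1 of Theorem~\ref{thm:exact} does not extend to $q=4$. On $\Z_4$ let $\ut(a,b)$ equal $0,-1,1,2$ when $b-a$ equals $0,1,2,3$, respectively. Every pair is safe, and every triple $a,a+1,a+2$ is a negative cycle. Hence $\theta_c(\ut)=2$.

Consider the words $00,31,13,22,01$. Between distinct words among the first four, $\ut_2\ge1$. As $x$ runs through these four, $\ut_2(x,01)$ equals $-1,-1,3,3$ and $\ut_2(01,x)$ equals $2,2,0,0$. Thus the values $1,1,0,0,0$ form a potential on the five words. The sixteen translates of this safe set, each with weight $1/5$, cover $\Z_4^2$. Proposition~\ref{prop:upper}, applied to $\ut_2$, gives $\I_\infty(\ut)\le4/\sqrt5<2$.
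\end{example}

\subsection{Comparison with the game led by the receiver}

When the receiver leads, the number of recovered words is the independence number of the graph that joins $x,y$ if \emph{at least one} of $\ut_n(x,y)$ and $\ut_n(y,x)$ is nonnegative~\cite{VK}. For a skew-symmetric utility this graph is complete. The receiver then recovers exactly one word at every blocklength. As the follower, it obtains rate $q/2$ from almost every such sender. The next section shows that the rate behaves very differently on the integer senders.

\section{Uncomputability of the rate}\label{sec:hard}

\begin{theorem}[No computable approximation]\label{thm:main}
There are an absolute constant $c>0$ and an algorithm with the following property. Given a Turing machine $\M$, it outputs an integer skew-symmetric utility $\ut$ on $q\ge2$ symbols and a rational number $R>0$ such that
\[
\I_\infty(\ut)\le R\quad\text{if $\M$ halts},\qquad
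\I_\infty(\ut)>q^cR\quad\text{otherwise}.
\]
Consequently, no algorithm outputs a rational number in $[\I_\infty(\ut),\,q^c\I_\infty(\ut)]$ for every integer skew-symmetric utility $\ut$.
\end{theorem}

We first convert the game of Theorem~\ref{thm:BCV} into constraints on three variables. We then encode these constraints in one utility.

\subsection{Constraints on three variables}

A \emph{constraint} $C$ consists of variables $z_1,z_2,z_3$, not necessarily distinct, and a set $\Sigma_C\subseteq\{\pm1\}^3$ of at most six allowed triples. An \emph{assignment} in dimension $n$ gives each variable $z$ a real symmetric $n\times n$ matrix $Z_z$ with $Z_z^2=I$. Put
\[
F_{C,\sigma}=\bigcap_{t=1}^3\ker(Z_{z_t}-\sigma_tI),
\qquad
\sat(C)=\frac1n\sum_{\sigma\in\Sigma_C}\dim F_{C,\sigma}.
\]
For fixed $C$ these subspaces are mutually orthogonal, so $0\le\sat(C)\le1$. Call a subspace of $\R^n$ \emph{$L$-sparse} if it has a basis of $\{0,\pm1\}$-vectors such that each coordinate is nonzero in at most $L$ of them.

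\begin{lemma}[A constant gap with sparse solutions]\label{lem:csp}
There are an absolute rational constant $\varepsilon\in(0,1)$ and an algorithm that maps $\M$ to a nonempty list of constraints and an integer $L\ge1$ such that:
\begin{enumerate}
\item if $\M$ halts, some assignment has $\sat(C)=1$ for all $C$, and all of its spaces $F_{C,\sigma}$ and $\ker(Z_z\pm I)$ are $L$-sparse;
\item otherwise, in every assignment the average of $\sat(C)$ over the list is at most $1-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the game of Theorem~\ref{thm:BCV}, and discard questions that are never asked. If some $\Gamma_e$ is empty, then $\M$ does not halt, and we output $L=1$ and one constraint with $\Sigma_C=\emptyset$. Otherwise let $L=\max_e|\Gamma_e|$.

Introduce a variable $(e,f)$ for each function $f:\Gamma_e\to\{\pm1\}$. Introduce a variable $(\alpha,g)$ for each $\{\pm1\}$-valued function $g$ of the answer to $\alpha$. Denote their matrices by $X^e_f$ and $Y^\alpha_g$. To generate a constraint, draw $e=(\alpha,\alpha')$ from $\mu$ and choose one of three tests uniformly.
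\begin{itemize}
\item[(T0)] Independently for each $\gamma\in\Gamma_e$, draw $(f_1(\gamma),f_2(\gamma),f_3(\gamma))$ uniformly from the six nonconstant sign triples. Require that $(e,f_1),(e,f_2),(e,f_3)$ are not all equal.
\item[(T1)] Draw $f$ and $g$ uniformly and independently, and put $f'(a,b)=f(a,b)g(a)$. Require that $(\alpha,g),(e,f),(e,f')$ have product $1$.
\item[(T2)] Do the same with $\alpha'$ and $f'(a,b)=f(a,b)g(b)$.
\end{itemize}
All probabilities are rational. We list each constraint with multiplicity proportional to its probability.

\emph{Proof of 1.} For each $e$, the underlying real space is the orthogonal sum of the joint eigenspaces $J_{e,\gamma}$, $\gamma\in\Gamma_e$, from Theorem~\ref{thm:BCV}. Each $J_{e,\gamma}$ is defined by equations of the form $\xi_i=\pm\xi_j$, so it is $1$-sparse. Let $X_f^e$ act as $f(\gamma)$ on $J_{e,\gamma}$. Let $Y_g^\alpha$ act as $g(a)$ on the joint eigenspace of the $O_{\alpha,i}$ with eigenvalues $a$.

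On each $J_{e,\gamma}$, the three matrices of any test for $e$ act as an allowed triple of scalars. Hence $\sat(C)=1$. Each space named in part 1 is a direct sum of some of the $J_{e,\gamma}$ for a single $e$, so it is $L$-sparse.

\emph{Proof of 2.} Fix an assignment. Let $\delta_e$ be the sum, over the three tests, of the expectation of $1-\sat(C)$ given $e$ and the test. We construct PVMs that win on $e$ with probability $1-O(\sqrt{\delta_e})$. All implied constants are absolute.

Fix $e$ and take the Fourier expansion
\[
X_f^e=\sum_{S\subseteq\Gamma_e}\widehat X_S\prod_{\gamma\in S}f(\gamma).
\]
The coefficients are real symmetric matrices, and $\sum_S\widehat X_S^2=I$. Put $W=\sum_{|S|\ne1}\tau(\widehat X_S^2)$.

For a constraint from (T0), the matrix $X^e_{f_1}X^e_{f_2}+X^e_{f_2}X^e_{f_3}+X^e_{f_1}X^e_{f_3}$ acts as $-1$ on each allowed $F_{C,\sigma}$ and has operator norm at most $3$. Its normalized trace is therefore at most $-1+4(1-\sat(C))$. Any two of the signs $f_t(\gamma)$ have mean zero and correlation $-1/3$. Taking expectations gives
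\[
-1+4\delta_e\ \ge\ 3\sum_S(-\tfrac13)^{|S|}\tau(\widehat X_S^2)\ \ge\ -(1-W)-\tfrac19W .
\]
Thus $W\le\frac92\delta_e$.

The same trace argument for (T1) gives $\E\,\tau(Y^\alpha_gX^e_fX^e_{f'})\ge1-2\delta_e$. Also,
\[
\E_f\,X^e_fX^e_{f'}=\sum_S\widehat X_S^2\prod_{(a,b)\in S}g(a).
\]
Put $\widehat Y^\alpha_a=\E_g[g(a)Y^\alpha_g]$, which has operator norm at most $1$. The sets with $|S|\ne1$ contribute at most $W$ to the expected trace, so
\[
\sum_{(a,b)\in\Gamma_e}\tau\bigl(\widehat Y^\alpha_a\widehat X^2_{\{(a,b)\}}\bigr)\ge1-2\delta_e-W.
\]
Form a POVM $(Q_{ab})_{(a,b)\in\Gamma_e}$ from the matrices $\widehat X^2_{\{(a,b)\}}$ by adding $\sum_{|S|\ne1}\widehat X_S^2$ to one of them. Let $\bar Q_a=\sum_bQ_{ab}$.

Give families of Hermitian matrices the inner product $\ip{P}{P'}=\sum_a\tau(P_aP'_a)$ and its norm. Then
\[
\ip{\widehat Y^\alpha}{\bar Q}\ge1-2\delta_e-2W\ge1-11\delta_e .
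\]
We have $\|\widehat Y^\alpha\|\le1$ by Bessel's inequality, and $\|\bar Q\|\le1$ because $\bar Q$ is a POVM. Hence both $\|\widehat Y^\alpha-\bar Q\|^2$ and $1-\|\bar Q\|^2$ are at most $22\delta_e$. By Theorem~\ref{thm:dlS}, some PVM is within $O(\sqrt{\delta_e})$ of $\bar Q$, and hence of $\widehat Y^\alpha$.

For every question $\alpha$, choose a PVM $P^\alpha$ nearest to $\widehat Y^\alpha$. This choice does not depend on $e$. The triangle inequality gives $\|P^\alpha-\bar Q\|^2=O(\delta_e)$. Since $\|P^\alpha\|=1$,
\begin{equation}\label{eq:cons}
\sum_{(a,b)\in\Gamma_e}\tau\bigl(Q_{ab}(I-P^\alpha_a)\bigr)
=\tfrac12\bigl(\|P^\alpha-\bar Q\|^2+1-\|\bar Q\|^2\bigr)=O(\delta_e).
\end{equation}
Test (T2) gives the same $O(\delta_e)$ bound with $P^{\alpha'}_b$ in place of $P^\alpha_a$, for the same POVM $Q$. By Cauchy--Schwarz, with all sums over $\Gamma_e$,
\[
\Bigl|\sum\tau\bigl(Q_{ab}P^\alpha_a(I-P^{\alpha'}_b)\bigr)\Bigr|^2
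\le\sum\tau(Q_{ab}P^\alpha_a)\cdot\sum\tau\bigl(Q_{ab}(I-P^{\alpha'}_b)\bigr)=O(\delta_e).
\]
Combining this with \eqref{eq:cons}, and applying Cauchy--Schwarz again with $\sum\tau(Q_{ab}^2)\le1$, we obtain
\[
1-O(\sqrt{\delta_e})\le\Bigl|\sum\tau(Q_{ab}P^\alpha_aP^{\alpha'}_b)\Bigr|
\le\Bigl(\sum\tau(P^\alpha_aP^{\alpha'}_b)\Bigr)^{1/2}.
\]
So the PVMs win on $e$ with probability $1-O(\sqrt{\delta_e})$. By Jensen's inequality they win the game with probability $1-O(\sqrt{\E_\mu\delta_e})$. If $\M$ does not halt, this probability is at most $1/2$, so $\E_\mu\delta_e$ is at least an absolute positive constant. Finally, the average of $1-\sat(C)$ equals $\frac13\E_\mu\delta_e$.
\end{proof}

\subsection{Construction of the sender}

Let the list have $m$ constraints. Let $r_z\ge1$ count the occurrences of the variable $z$, so that $\sum_zr_z=3m$. Define a simple graph $H$ on a vertex set $V$ as follows.
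\begin{itemize}
\item For each variable $z$ there are $6r_z$ \emph{pairs} of adjacent vertices $(z,j,+1)$ and $(z,j,-1)$, where $1\le j\le6r_z$.
\item For each listed constraint $C$ and each $\sigma\in\Sigma_C$ there is a \emph{constraint vertex} $(C,\sigma)$. If $C$ has variables $z_1,z_2,z_3$, this vertex is adjacent to $(z_t,j,-\sigma_t)$ for all $t$ and $j$.
\end{itemize}
There are $18m$ pairs, and $|V|\le42m$. Enumerate the pairs as $(h_i^+,h_i^-)$. Order $V$ with the constraint vertices first, followed by
\begin{equation}\label{eq:order}
h_1^+<h_2^+<\dots<h_{18m}^+<h_{18m}^-<\dots<h_2^-<h_1^- .
\end{equation}

Choose an integer $K$ so large that $N=LK$ satisfies
\begin{equation}\label{eq:N}
N^{\varepsilon/2}>2^{60}L^{19}.
\end{equation}
Assign distinct primes $p_{vw}>2N$ to the edges of $H$. Let $\lambda_{vw}$ be the product of all these primes except $p_{vw}$. The alphabet is $\X=[N]^V$, so $q=N^{|V|}$, and the utility is
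\[
\ut(a,b)=\sum_{vw\in E(H),\ v<w}\lambda_{vw}\,(a_vb_w-a_wb_v).
\]
It is skew-symmetric and has integer entries. Identifying $\X^n$ with $([N]^n)^V$, we have $\ut_n=\sum\lambda_{vw}\omega_{vw}$. We extend $\ut_n$ to $(\Z^n)^V$ by this bilinear formula.

\begin{proposition}[A halting machine permits pooling]\label{prop:yes}
If $\M$ halts, then $\I_\infty(\ut)\le R$, where $R=2^{|V|}q/K^{19m}$.
\end{proposition}

\begin{proof}
Take the assignment in part 1 of Lemma~\ref{lem:csp}, and let $d$ be its dimension. Attach the space $F_{C,\sigma}$ to the vertex $(C,\sigma)$, and the space $\ker(Z_z-sI)$ to the vertex $(z,j,s)$. Adjacent vertices receive orthogonal spaces. The dimensions sum to $md+18md=19md$.

At each vertex take an $L$-sparse basis, and form all its linear combinations with coefficients in $[K]$. Each coordinate of these vectors ranges over an interval of length at most $L(K-1)\le N-1$. An integer translation therefore moves them into $[N]^d$. The product of the translated sets is a set $S\subseteq\X^d$ with $|S|=K^{19md}$.

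By orthogonality, $\ut_d$ vanishes on $(S-S)\times(S-S)$. Let $S'$ be any integer translate of $S$, and fix $x^0\in S'$. For $x,y\in S'$, expanding $\ut_d(x-x^0,y-x^0)=0$ gives
\[
\ut_d(x,y)=\ut_d(x^0,y)-\ut_d(x^0,x).
\]
Hence $S'\cap\X^d$ has a potential and is safe for $\ut_d$. At most $(2N)^{|V|d}$ translates meet $\X^d$, and each word lies in exactly $|S|$ of them. Giving each weight $1/|S|$ shows that $\theta_c(\ut_d)\le R^d$. Proposition~\ref{prop:upper} now gives $\I_\infty(\ut)^d\le R^d$.
\end{proof}

In the other direction, the primes separate the edges of $H$, but they yield orthogonality only modulo a different prime on each edge. The pairs allow us to recover real subspaces.

\begin{proposition}[A non-halting machine prevents pooling]\label{prop:no}
If $\M$ does not halt, then for every $n$, each clique of $G_F^n$ has at most $(2^{18}N^{19-\varepsilon})^{mn}$ words.
\end{proposition}

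\begin{proof}
Let $A$ be a nonempty clique. By skew-symmetry, $\ut_n$ vanishes on $A\times A$. Take the sets $B_v,D_v$ of Lemma~\ref{lem:fibre}. Put $\beta_v=\log_N|B_v|$, and let $E_v$ be the real span of $D_v$. By the box bound, $\beta_v$ is at most $\dim E_v$. It is also at most the dimension of the span of $D_v$ modulo any of our primes.

\emph{Step 1: orthogonality modulo primes.} Modulo $p_{vw}$, the coefficient $\lambda_{vw}$ is a unit and all other coefficients of $\ut_n$ vanish. Thus $\omega_{vw}$ vanishes modulo $p_{vw}$ on $A\times A$. By Lemma~\ref{lem:fibre}, $D_v$ and $D_w$ are orthogonal modulo $p_{vw}$ for every edge $vw$.

\emph{Step 2: real orthogonality within pairs.} Lift elements of $D_{h_i^+}$ and $D_{h_i^-}$ to $\xi,\eta\in A-A$ as in Lemma~\ref{lem:fibre}. By \eqref{eq:order}, $\eta$ is supported on $h_1^-,\dots,h_i^-$. The neighbours of these vertices are constraint vertices and $h_1^+,\dots,h_i^+$. The vector $\xi$ vanishes at all of these neighbours except possibly $h_i^+$. Therefore
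\[
0=\ut_n(\xi,\eta)=\lambda_{h_i^+h_i^-}\ip{\xi_{h_i^+}}{\eta_{h_i^-}},
\]
and $E_{h_i^+}\perp E_{h_i^-}$. In particular, the \emph{defect} $n-\beta_{h_i^+}-\beta_{h_i^-}$ of each pair is nonnegative.

For each variable $z$, choose one of its pairs with the smallest defect. Call that defect $\Delta_z$ and the two vertices $z^{+1},z^{-1}$. Then
\begin{equation}\label{eq:pairs}
\sum_{i=1}^{18m}(\beta_{h_i^+}+\beta_{h_i^-})\le18mn-6\sum_zr_z\Delta_z .
\end{equation}
Let $Z_z$ act as $+1$ on $E_{z^{+1}}$ and as $-1$ on its orthogonal complement. This is an assignment in dimension $n$, and $E_{z^s}\subseteq\ker(Z_z-sI)$ for both signs $s$.

\emph{Step 3: the constraint vertices.} Let $v=(C,\sigma)$. Fix $t\in\{1,2,3\}$, and write $z=z_t$ and $s=\sigma_t$. Let $p$ be the prime of the edge between $v$ and $z^{-s}$. The sumset $B_v+B_{z^s}$ lies in $[2N]^n$. By Steps 1 and 2, its differences are orthogonal modulo $p$ to $D_{z^{-s}}$. So it lies in an affine subspace of $\mathbb F_p^n$ of dimension at most $n-\beta_{z^{-s}}$, and the box bound gives
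\[
|B_v+B_{z^s}|\le(2N)^{n-\beta_{z^{-s}}}\le2^nN^{\Delta_z}|B_{z^s}|.
\]
Elements of $B_v$ in different cosets of $E_{z^s}$ give disjoint translates of $B_{z^s}$. Hence $B_v$ meets at most $2^nN^{\Delta_z}$ cosets of $E_{z^s}$.

Apply this for $t=1,2,3$. The intersection of the three spaces $E_{z_t^{\sigma_t}}$ lies in $F_{C,\sigma}$. So $B_v$ meets at most $2^{3n}N^{\sum_t\Delta_{z_t}}$ cosets of $F_{C,\sigma}$. By the box bound,
\[
\beta_v\le\dim F_{C,\sigma}+\sum_{t=1}^3\Delta_{z_t}+3n\log_N2 .
\]
Each constraint has at most six vertices. Summing and using part 2 of Lemma~\ref{lem:csp}, we get
\begin{equation}\label{eq:constraints}
\sum_{C,\sigma}\beta_{(C,\sigma)}\le(1-\varepsilon)mn+6\sum_zr_z\Delta_z+18mn\log_N2 .
\end{equation}
The defects cancel when \eqref{eq:pairs} and \eqref{eq:constraints} are added. Since $\log_N|A|\le\sum_v\beta_v$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
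The utility $\ut$ and the number $R$ are computable from $\M$. If $\M$ halts, Proposition~\ref{prop:yes} gives $\I_\infty(\ut)\le R$. Otherwise Theorem~\ref{thm:DK} and Proposition~\ref{prop:no} give $\I_\infty(\ut)\ge q/(2^{18}N^{19-\varepsilon})^m$. Using $N=LK$, $|V|\le42m$ and \eqref{eq:N}, we obtain
\[
\frac{\I_\infty(\ut)}R\ \ge\ \Bigl(\frac{N^\varepsilon}{2^{60}L^{19}}\Bigr)^m\ >\ N^{\varepsilon m/2}\ \ge\ q^{\varepsilon/84}.
\]
Take $c=\varepsilon/84$. A number in $[\I_\infty(\ut),q^c\I_\infty(\ut)]$ is at most $q^cR$ exactly when $\M$ halts. As $c$ is rational, this comparison is decidable for a rational number. An algorithm producing such a number would therefore solve the halting problem.
\end{proof}

In particular, Theorem~\ref{thm:DK} cannot be turned into an algorithm for the rate by taking a long enough block. No computable choice of $n=n(\ut)$ guarantees $\I_n(\ut)^{1/n}\le q^c\I_\infty(\ut)$ for all integer skew-symmetric utilities.

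\section{Conclusion}\label{sec:end}

Over long blocks, a sender who commits first reveals exponentially many words in every equilibrium exactly when its utility has a negative cycle. The safe cover number gives the exact rate on at most three symbols and for almost every skew-symmetric utility. No computable characterization extends to all integer utilities, even up to a fixed small power of the alphabet size.

We have not optimized that power. Our construction also uses alphabets of unbounded size and the exact ties of a skew-symmetric utility. We do not know whether the rate is computable on each fixed alphabet with $q\ge4$, or whether the gap in Theorem~\ref{thm:main} survives small perturbations of the utility.

\end{document}
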